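# The Cost of Selecting Label Patterns in High-order Conditional Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A high-order conditional random field (CRF) can be trained efficiently once a small set of label patterns has been fixed. In this paper, we determine what it costs to find that set. Suppose the data are separated with unit margin by a model with few unknown patterns and total weight $B$. With unlimited computation, the number of training sequences needed does not depend on $B$. We give an algorithm, polynomial in $B$, whose sample size is nearly linear in $B$, improving on the quadratic margin bound. We then prove that the linear exponent is optimal among efficient algorithms that output a CRF, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In particular, sparse high-order CRFs cannot be properly learned in time polynomial in their description length, even without noise. The proof also shows that the minimum number of errors of a linear classifier on $N$ examples is NP-hard to approximate within $N^{1-\delta}$, for every $\delta>0$.

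**Keywords:** conditional random field, high-order feature, label sparsity, feature selection, sample complexity, hardness of approximation

## 1. Introduction

Conditional random fields (Lafferty et al., 2001) are a standard model for labeling and segmenting sequences. Their features can depend on long patterns of consecutive labels. Ye et al. (2009) and Cuong et al. (2014) showed that inference and training remain efficient at any order, provided that the number of distinct patterns is small.

These algorithms take the patterns as input. Cuong et al. (2014, Section 3.3) used every pattern in their training data and asked how a small subset could be selected automatically. The question looks tractable. A training set contains only polynomially many patterns, and fitting their weights is a convex problem. It is therefore natural to expect that a model with few patterns can be learned in polynomial time.

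We show that this is false unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and we identify the quantity that controls the difficulty. It is the total weight $B$ that the model needs to separate the data with margin one. Table 1 gives the results.

| Learner | Training sequences | Time |
|---|---|---|
| Patterns given in advance | independent of $B$ | polynomial in $\log B$ |
| Search over all small pattern sets | independent of $B$ | exponential in the model size |
| Perceptron on all patterns (Collins, 2002) | $\tilde O(B^2)$ | polynomial in $B$ |
| Theorem 2 (this paper) | $\tilde O(B)$ | polynomial in $B$ |
| Lower bound, Theorem 3 (this paper) | more than $B^{1-\gamma}$, for all $\gamma>0$ | any polynomial in $B$ |

Table 1: The cost of learning a separable high-order CRF. Factors polynomial in the sequence length and in the number of patterns of the target are omitted.

The lower bound is our main result. It uses a fixed label set, and it lets the learner output any number of patterns, of any lengths and with any weights. It holds even if only one test sequence in a hundred must be labeled correctly. It also implies that no efficient method can always fit $N$ training sequences with about $N^{1-\gamma}$ patterns, even when far fewer suffice. In this worst-case sense, keeping all the observed patterns cannot be substantially improved.

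The proof rests on a new hardness theorem for sparse linear inequalities. This theorem gives the optimal inapproximability exponent for minimizing the errors of a linear classifier. It also rules out proper attribute-efficient learning of sparse halfspaces. It does not use the PCP theorem.

## 2. An Algorithm for Pattern Selection

We present the algorithm for high-order semi-CRFs. High-order CRFs are the case in which every segment has length one.

### 2.1 High-order Semi-CRFs

Let $\mathcal Y$ be a set of $n$ labels, and let the inputs $\mathbf x$ have length at most $T$. A segmentation $\mathbf s$ divides $\mathbf x$ into consecutive segments $(u_t,v_t,y_t)$, with endpoints $u_t,v_t$ and label $y_t$. An input has at most $(2n)^T$ segmentations.

We are given efficiently computable observation functions $\mathbf g=(g_1,\dots,g_G)$ with values in $[-1,1]$, where $g_1\equiv1$. A *model* $\lambda$ is an explicit list of nonempty words $\mathbf z$ over $\mathcal Y$, called its *patterns*, with weights $\lambda_{\mathbf z}\in\mathbb R^G$. It defines

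$$S_\lambda(\mathbf x,\mathbf s)=\sum_t\ \sum_{\mathbf z\text{ a suffix of }y_1\dots y_t}\langle\lambda_{\mathbf z},\mathbf g(\mathbf x,u_t,v_t)\rangle,\qquad P_\lambda(\mathbf s|\mathbf x)\propto e^{S_\lambda(\mathbf x,\mathbf s)}.$$

### 2.2 Notations

The *norm* of a model is $\|\lambda\|=\sum_{\mathbf z}\|\lambda_{\mathbf z}\|_1$. Fix a distribution on examples $(\mathbf x,\mathbf s)$.

- The *loss* of $\lambda$ is the expectation of $-\ln P_\lambda(\mathbf s|\mathbf x)$.
- The *error* of $\lambda$ is the probability that $\mathbf s$ is not the unique maximizer of $S_\lambda(\mathbf x,\cdot)$.
- The *frequency* of a word is its expected number of occurrences in the label sequence of $\mathbf s$.

The distribution is *$(M,B)$-separable* if some model with at most $M$ patterns and norm at most $B$ satisfies $S_\lambda(\mathbf x,\mathbf s)\ge S_\lambda(\mathbf x,\mathbf s')+1$ for all $\mathbf s'\ne\mathbf s$, almost surely. We assume $B\ge2$. The learner knows the numerical parameters but not the patterns.

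### 2.3 Training

Rare patterns cannot simply be deleted, since they may be needed to penalize wrong segmentations. However, a penalty on a short prefix can do their work.

**Lemma 1** *Fix any distribution on examples. Let $\mathcal W$ be a prefix-closed set that contains the empty word and all words of frequency at least $\tau$. For every model $\lambda$, there is a model $\lambda'$ with patterns in $\mathcal W\mathcal Y$ such that $\|\lambda'\|\le\|\lambda\|$ and*
$$\mathrm{loss}(\lambda')\le\mathrm{loss}(\lambda)+2\tau\|\lambda\|.$$

Here $\mathcal W\mathcal Y$ consists of the words of $\mathcal W$ extended by one label. For a target error $\epsilon\in(0,1)$, put

$$\epsilon'=\epsilon/50,\qquad B'=B\,\big(T\ln(2n)+\ln(1/\epsilon')\big),\qquad \tau=\epsilon'/B'.$$

The algorithm has two steps.

1. Draw $N_1=\lceil (T/\tau)\ln(10T^2/\tau)\rceil$ examples. Let $\mathcal W$ contain all contiguous subwords of their label sequences, including the empty word.
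2. Draw a fresh sample. Minimize the empirical loss on it, to within $\epsilon'$, over models with patterns in $\mathcal W\mathcal Y$ and norm at most $B'$.

### 2.4 Sample and Time Complexity

**Theorem 2** *On any $(M,B)$-separable distribution, $B\cdot\mathrm{poly}(n,T,G,1/\epsilon,\log B)$ examples suffice for the algorithm to return a model of error at most $\epsilon$ with probability at least $2/3$. Its running time is polynomial in $B,n,T,G$ and $1/\epsilon$.*

Lemma 1 and Theorem 2 are proved in Appendix A. The theorem makes no use of $M$. We show next that a small $M$ does not allow a better exponent of $B$.

## 3. Hardness of Pattern Selection

We use the 14 labels and 8 observation functions defined in Section 3.2. All segments have length one.

**Theorem 3** *Let $\gamma\in(0,1)$ and $C\ge1$ be constants. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm has all of the following properties on every $(M,B)$-separable distribution.*

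*(a) It runs in time polynomial in $M$, $T$ and $B$.*

*(b) It draws at most $(MT)^C B^{1-\gamma}$ examples.*

*(c) With probability at least $2/3$, it returns a model of error at most $0.99$.*

**Corollary 4** *Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*(a) No algorithm achieves property (c) in time polynomial in $M$, $T$ and $\log B$.*

*(b) No polynomial-time algorithm, given $N$ training sequences separated by a model with $M$ patterns, always finds a model with no training errors and at most $(MT)^CN^{1-\gamma}$ patterns.*

For comparison, the construction behind Lemma 1 shows that the observed patterns and their one-label extensions always suffice in (b). There are at most $n(NT^2+1)$ of them.

### 3.1 Sparse Linear Inequalities

A *row* is a nonzero vector $\alpha$ with entries in $\{-1,0,1\}$. A real vector $w$ *violates* it if $\langle\alpha,w\rangle\le0$. Lists of rows may contain repetitions.

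**Theorem 5** *Fix $\delta\in(0,1/2)$. Given a list of $N$ rows, each with at most $N^\delta$ nonzero entries, it is NP-hard to distinguish the following cases.*

- *Yes: some $w$ with at most $N^\delta$ nonzero entries and $\|w\|_1\le N^{1+\delta}$ has $\langle\alpha,w\rangle\ge1$ for all but at most $N^\delta$ rows.*
- *No: every real vector violates at least $N^{1-\delta}$ rows.*

Thus the minimum number of errors of a linear classifier is NP-hard to approximate within $N^{1-\delta'}$ for every $\delta'>0$. A factor of $N$ is immediate from linear programming.

**Corollary 6** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm running in time $\mathrm{poly}(p,1/\epsilon)$ PAC learns $r$-sparse halfspaces on $\{-1,0,1\}^p$ from $\mathrm{poly}(r,\log p,1/\epsilon)$ examples while outputting a halfspace. This holds even if the output may be dense and every example has at most $r$ nonzero entries.*

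The reduction for Theorem 5 has two steps. We first encode a satisfiability problem by local probability tables. If the problem has a solution, every table can be a point mass. Otherwise, some table must be spread over a very large set of values. We then attach a new copy of the tables to every value, and repeat to a fixed depth. This turns the difference in spread into a difference in the number of violated rows.

#### 3.1.1 Hashed Partial Sums

We reduce from positive 1-in-3 satisfiability, which is NP-complete (Schaefer, 1978). Each clause has three distinct variables, and exactly one of them must be true. By adding unused variables, we may assume that the number $d$ of variables is a large power of two and is at least the number of clauses.

Fix the constant $m=\lceil19/\delta\rceil$ and put $\eta=1/(10d^3)$. Let $h$ be the least power of 3 with $h\ge d^m$. Let $Q$ be the least power of 3 with $Q\ge dhm/\eta$.

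Let $\Gamma$ be the additive group of polynomials of degree less than $d$ over $\mathbb F_Q$. Define
$$f_i=\sum_{\text{clauses }j\text{ containing }i}Y^{j-1},\qquad f^*=\sum_{\text{all clauses }j}Y^{j-1}.$$
Since the characteristic is 3, the instance is satisfiable exactly when some subset of $f_1,\dots,f_d$ sums to $f^*$.

Choose an irreducible polynomial $E$ of degree $d$ over $\mathbb F_Q$. This takes deterministic polynomial time (Shoup, 1990). For a *seed* $\xi\in\mathbb F_Q$, define a map from $\Gamma$ to $A=\mathbb F_Q^m$ by
$$H_\xi(f)=\big((f^{h^j}\bmod E)(\xi)\big)_{0\le j<m}.$$
It is additive, because $h$ is a power of the characteristic. Its first coordinate is $f(\xi)$.

Guruswami et al. (2009, Theorem 3.3) prove that $\sum_\xi|H_\xi(S)|\ge(Q-(d-1)(h-1)m)|S|$ for every $S\subseteq\Gamma$ with $|S|\le h^m$. Hence, for a uniform seed,

$$\mathbb E_\xi|H_\xi(S)|\ge(1-\eta)|S|\qquad\text{whenever }|S|\le h^m.\tag{1}$$

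Place $1,\dots,d$ at the leaves of a complete binary tree. A *register* is a pair $(v,\xi)$ of a node and a seed. Its value $X_{v,\xi}\in A$ is meant to be the hash of the sum of the chosen $f_i$ below $v$. An assignment to a set $U$ of registers is *legal* if it obeys three rules.

1. For each leaf $i$, there is $f\in\{0,f_i\}$ with $X_{i,\xi}=H_\xi(f)$ for all $(i,\xi)\in U$.
2. If $v$ has children $v',v''$, then $X_{v,\xi}=X_{v',\xi}+X_{v'',\xi}$ whenever these three registers are in $U$.
3. Every root register in $U$ has value $H_\xi(f^*)$, where $\xi$ is its seed.

A satisfying subset gives a legal assignment to all the registers at once.

Write $q=|A|$, let $k=(2d-1)Q$ be the number of registers, and put $D=kq$ and $\ell=\lfloor h^m/4\rfloor$. For large $d$ we have $Q\le d^5h$, $k\le d^{m+7}$, and $d^{m^2}\le D\le\ell\, d^{8m}$. Consequently,

$$k^m\le D^2,\qquad \ell^m\ge D^{m-8},\qquad 2/k\le\eta.\tag{2}$$

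#### 3.1.2 The Rows

A *letter* is a pair $(r,a)$ of a register and a value, so there are $D$ letters. A *context* is a word of at most $m$ letters, and its length is its *depth*.

A context $c$ of depth less than $m$ has a variable $w_c(U,\beta)$ for every set $U$ of at most nine registers and every assignment $\beta$ to $U$. The variable with $U=\emptyset$ is the *mass* of $c$, written $w_c$. A context of depth $m$ has only its mass variable.

A context $c$ of depth less than $m$ has the constraints

$$w_c(U,\beta)\ge0,\qquad w_c(U,\beta)\le0\ \text{ if $\beta$ is illegal},$$
$$\sum_{\beta\text{ extending }\beta'}w_c(U,\beta)=w_c(U',\beta')\ \text{ for }U'\subsetneq U,\qquad w_{c\cdot(r,a)}=w_c(\{r\},a).$$

A context $c$ of depth $m$ has the single constraint $w_c\le0$.

Split each equation into two inequalities. Replace each inequality $\langle\alpha,w\rangle\ge0$ by the row $\langle\alpha,w\rangle+t_0>0$, where $t_0$ is a common tolerance variable. Repeat each row of a context of depth $j$ exactly $D^{m-j}$ times.

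Finally, let $I=\lceil\log_2D^{m+12}\rceil$ and let $o$ be the empty context. Add $D^m$ copies of each of the *scale rows*

$$t_0>0,\qquad t_i'>t_i,\quad t_{i+1}>t_i+t_i'\quad(0\le i<I),\qquad w_o>t_I.$$

For large $d$, a context has at most $D^{10}$ rows before repetition, and each row has at most $q^9+2\le D^{10}$ nonzero entries. The total number of rows satisfies

$$D^m\le N\le D^{m+11}.\tag{3}$$

Since $m$ is constant, the construction takes polynomial time. Its correctness is proved in Appendix B.

### 3.2 From Rows to Labeled Sequences

The input alphabet $\Sigma$ has seven symbols: $0$, $1$, $+$, $-$, $[$, $]$ and $\#$. The labels are $\mathcal Y=\Sigma\times\{\pm1\}$. We call the second component of a label its *bit*. The observation functions are the constant function and the seven indicators of the current input symbol.

Take a list of rows as in Theorem 5. Give each variable a distinct binary name of length $\lceil N^\delta\rceil$. A *pad* is a fresh, uniformly random binary string of the same length.

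To generate a *block*, choose a uniform row $\alpha$ and a uniform sign $b$. Write $\#$, followed by one *slot*
$$\text{pad}\ \ [\ \ \text{name}(a)\ \ \text{sign}(b\alpha_a)\ \ ]\ \ \text{pad}$$
for each variable $a$ with $\alpha_a\ne0$. Give every symbol $x_t$ of the block the label $(x_t,b)$.

An example is the concatenation of $R=\lceil N^{2\delta}\rceil$ independent blocks. Call this distribution $\mathcal D$. Its sequences have length at most some $T=O(N^{4\delta})$.

The pads prevent a model of polynomial size from relating two slots. Such a model must decide the bit of a block essentially by a linear classifier. Appendix B makes this precise.

### 3.3 Discussions

The proof of Theorem 3 compares the correct labeling only with labelings that flip the bit of one block. It therefore applies unchanged when the learner outputs a semi-CRF, with the observation functions read at the last symbol of each segment.

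The theorem has three limits. First, it is a worst-case statement, and selection heuristics may still work well on natural data. Second, its error is measured on whole sequences, and we do not prove a constant lower bound on the error per token. Third, it concerns learners that output a CRF. This is what pattern selection requires, but other kinds of predictors are not ruled out. Applebaum et al. (2008) describe obstacles to deriving such unrestricted bounds from worst-case assumptions.

## 4. Related Work

Takhanov and Kolmogorov (2013) gave faster inference algorithms for a given set of patterns. Methods for choosing CRF features include greedy induction (McCallum, 2003), boosting (Dietterich et al., 2004), and sparse variable-order models (Vieira et al., 2016; Lavergne and Yvon, 2017). General guarantees for greedy selection use a number of features quadratic in the norm (Shalev-Shwartz et al., 2010). Keeping frequent contexts is an old idea. Ron et al. (1996) used it to learn variable-memory Markov chains in polynomial time. Theorem 2 carries the idea over to globally normalized conditional models, and Theorem 3 shows that the resulting dependence on the weights is necessary.

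The closest earlier hardness results that we know concern unsatisfied relations and nonzero variables in linear systems (Arora et al., 1997; Amaldi and Kann, 1998). They give factors up to $2^{\log^{1-\epsilon}N}$ under a quasi-polynomial hardness assumption. Hancock et al. (1996) and Foster et al. (2015) prove subpolynomial gaps for decision lists and sparse regression. Such gaps do not exclude a learner that uses polynomially more features than the target. Guruswami and Raghavendra (2009) prove strong hardness for halfspaces with noise. Theorem 5 makes the noise rate smaller than any fixed inverse polynomial in the sparsity, so that the learner is unlikely to see a noisy example at all.

Learning from sparse examples over a very large set of attributes was introduced by Blum (1992). Klivans and Servedio (2006) discuss the difficulty that large weights cause for attribute-efficient learning. Gaps between statistical and computational sample sizes are known for specially built classes under cryptographic assumptions (Servedio, 2000), and for agnostic learning on sparse vectors under an average-case assumption (Daniely et al., 2013). Our gap is for noise-free data under a worst-case assumption, but only for proper learners.

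The reduction uses several known devices. The local tables are those of Sherali and Adams (1990), and the registers resemble a hash tree (Merkle, 1987). The hash functions are due to Guruswami et al. (2009), and their additivity was observed by Cheraghchi (2010). Umans (1999) used related expanding graphs to obtain nearly maximal approximation gaps. Enlarging a gap by self-composition and simulating equations with a tolerance variable are standard in the hardness literature cited above. The new steps are Lemma 9 and the use of a composition that keeps both the rows and the solution sparse.

## 5. Conclusion

A small number of label patterns makes inference efficient and makes learning statistically easy, but it does not make the patterns easy to find. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the sample size of efficient pattern selection has exponent exactly one in the inverse margin. A simple rule attains this exponent: take the patterns in a subsample, extend them by one label, and train on fresh data.

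## Appendix A. Correctness of the Selection Algorithm

We first record a capacity bound, and then prove Lemma 1 and Theorem 2. We use the standard fact that, for a family of events of VC dimension $V\ge1$, a sample of size $O(V/\epsilon^2)$ estimates all their probabilities within $\epsilon$, with probability at least $0.9$.

**Lemma 7** *The error events of the models with at most $P$ patterns have VC dimension $O(PG(T\log(2n)+\log(PG)))$.*

### A.1 Proof of Lemma 7

Only patterns of length at most $T$ matter, so there are at most $(2n)^{TP}$ pattern sets. Fix one. The errors on $V$ examples are determined by the signs of at most $V(2n)^T$ linear forms in $PG$ variables. These forms have at most $(2V(2n)^T+1)^{PG}$ sign vectors. A shattered set of size $V$ therefore satisfies
$$2^V\le(2n)^{TP}\,(2V(2n)^T+1)^{PG},$$
which gives the bound. ∎

### A.2 Proof of Lemma 1

Keep the patterns of $\lambda$ that lie in $\mathcal W$. They also lie in $\mathcal W\mathcal Y$, since $\mathcal W$ is prefix-closed.

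For every other pattern $\mathbf z$, let $\mathbf r$ be its shortest prefix outside $\mathcal W$. Then $\mathbf r\in\mathcal W\mathcal Y$, and its frequency is less than $\tau$. Remove $\mathbf z$, and add $-\|\lambda_{\mathbf z}\|_1$ to the weight of $\mathbf r$ on $g_1$ in the new model. The norm does not increase.

Consider a segmentation with $j$ occurrences of $\mathbf r$. It has at most $j$ occurrences of $\mathbf z$. So the old contribution of $\mathbf z$ has absolute value at most $j\|\lambda_{\mathbf z}\|_1$, and its replacement contributes exactly $-j\|\lambda_{\mathbf z}\|_1$. The score falls by an amount between $0$ and $2j\|\lambda_{\mathbf z}\|_1$.

Hence no partition function increases, and the expected score of the correct segmentation falls by at most $2\tau\|\lambda\|$. ∎

### A.3 Proof of Theorem 2

An example contains at most $T^2$ occurrences of nonempty words. So at most $T^2/\tau$ such words have frequency at least $\tau$. Each of them occurs in an example with probability at least $\tau/T$. By a union bound, Step 1 finds all of them with probability at least $0.9$.

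Multiply the separating model by $B'/B$. Its loss is then at most $(2n)^Te^{-B'/B}=\epsilon'$. By Lemma 1, some model allowed in Step 2 has loss at most $3\epsilon'$. By Markov's inequality, its empirical loss is at most $30\epsilon'$ with probability at least $0.9$. An error costs at least $\ln2$ in loss, so the output has empirical error at most $31\epsilon'/\ln2\le45\epsilon'$.

Apply Lemma 7 with $P=n(N_1T^2+1)$. A second sample of the stated size estimates all errors within $5\epsilon'$, with probability at least $0.9$. Thus the error is at most $\epsilon$ with probability at least $0.7$.

Step 2 is a convex problem over an $\ell_1$ ball. The algorithms of Cuong et al. (2014) compute its objective and gradient in polynomial time, so the ellipsoid method solves it to the required accuracy in polynomial time. ∎

## Appendix B. Correctness of the Reductions

We prove two lemmas and then the results of Section 3. Lemma 8 says that a random polynomial can be recovered from one hash value if its hashes usually fall in short lists. Lemma 9 applies this at every node of the tree. All averages over seeds are uniform and independent.

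**Lemma 8** *Let $\Phi$ be a random element of a set $\Sigma_0\subseteq\Gamma$. For each seed, let $L_\xi\subseteq A$ have at most $\ell$ elements. Then there are maps $\mathrm{dec}_\xi:A\to\Sigma_0$ with*
$$\mathbb E_\xi\Pr[\mathrm{dec}_\xi(H_\xi(\Phi))\ne\Phi]\le2\,\mathbb E_\xi\Pr[H_\xi(\Phi)\notin L_\xi]+\eta.$$

A *consistent family* has a distribution $\mu_U$ on the legal assignments of each set $U$ of at most nine registers. For $U'\subseteq U$, the marginal of $\mu_U$ on $U'$ must be within total variation distance $\eta$ of $\mu_{U'}$. A value $a$ is *heavy* for a register $r$ if $\mu_{\{r\}}(a)\ge2/D$.

**Lemma 9** *If there is a consistent family in which every register has at most $\ell$ heavy values, then the 1-in-3 instance is satisfiable.*

### B.1 Proof of Lemma 8

Let $\mathcal G$ be the set of $f\in\Sigma_0$ such that $H_\xi(f)\in L_\xi$ for at least half of the seeds. By Markov's inequality,
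$$\Pr[\Phi\notin\mathcal G]\le2\,\mathbb E_\xi\Pr[H_\xi(\Phi)\notin L_\xi].$$

Suppose $\mathcal G$ had a subset $S$ of size $4\ell\le h^m$. Counting hash values inside and outside the lists would give $\mathbb E_\xi|H_\xi(S)|\le\ell+|S|/2=3|S|/4$, contrary to (1). So $|\mathcal G|<4\ell$.

Order $\mathcal G$ by decreasing probabilities $p_1\ge p_2\ge\cdots$, and put $p_{|\mathcal G|+1}=0$. Let $S_j$ contain its first $j$ elements. Let $\mathrm{dec}_\xi(a)$ be the first element of $\mathcal G$ with hash $a$, or any element of $\Sigma_0$ if there is none.

Exactly $|H_\xi(S_j)|$ elements of $S_j$ are decoded correctly. By (1), the average probability of lying in $\mathcal G$ and being decoded wrongly is
$$\sum_j(p_j-p_{j+1})\big(j-\mathbb E_\xi|H_\xi(S_j)|\big)\le\eta\sum_j(p_j-p_{j+1})\,j\le\eta.$$
Adding the two bounds proves the lemma. ∎

### B.2 Proof of Lemma 9

Let $\Sigma_v$ be the set of subset sums of the $f_i$ below $v$. We construct maps $\mathrm{dec}_{v,\xi}:A\to\Sigma_v$ that use one register of $v$ to predict another. Their error is
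$$e_v=\mathbb E_{\xi,\xi'}\Pr\big[H_{\xi'}(\mathrm{dec}_{v,\xi}(X_{v,\xi}))\ne X_{v,\xi'}\big],$$
where the probability is under the table for $\{(v,\xi),(v,\xi')\}$. We show by induction that a node of height $j$ has
$$e_v\le(4\cdot8^j-3)\eta.\tag{4}$$
We repeatedly use the fact that moving an event between the tables of two nested sets changes its probability by at most $\eta$.

*Base case:* At leaf $i$, decode $0$ as $0$ and every other value as $f_i$. By rule 1, an error is possible only if $f_i\ne0$ and $f_i(\xi)=0$. So $e_i\le d/Q\le\eta$.

*Inductive step:* Let $v$ have children $v',v''$. Write $U(\zeta,\xi,\dots)$ for the set of registers of these three nodes with the listed seeds. For a seed $\zeta$, put
$$\Phi=\mathrm{dec}_{v',\zeta}(X_{v',\zeta})+\mathrm{dec}_{v'',\zeta}(X_{v'',\zeta})\in\Sigma_v.$$
Let $\mathcal E_\xi$ be the event $H_\xi(\Phi)\ne X_{v,\xi}$. By additivity and rule 2, this event requires a prediction error at one of the children. Its probability under $\mu_{U(\zeta,\xi)}$, averaged over $\zeta$ and $\xi$, is therefore at most
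$$e=e_{v'}+e_{v''}+2\eta.$$
Fix a seed $\zeta$ for which the average over $\xi$ is at most $e$.

Let $L_\xi$ be the set of heavy values of $(v,\xi)$. By (2), the other values have total probability at most $2q/D=2/k\le\eta$. So the event $H_\xi(\Phi)\notin L_\xi$ has average probability at most $e+2\eta$ under $\mu_{U(\zeta,\xi)}$, and at most $e+3\eta$ under $\mu_{U(\zeta)}$.

The law of $\Phi$ under $\mu_{U(\zeta)}$ does not depend on $\xi$, so Lemma 8 applies. It gives maps $\mathrm{dec}_{v,\xi}$ that fail to recover $\Phi$ from $H_\xi(\Phi)$ with average probability at most $2e+7\eta$.

Now use the table for $U(\zeta,\xi,\xi')$, which has at most nine registers. The prediction of $X_{v,\xi'}$ from $X_{v,\xi}$ is correct unless $\mathcal E_\xi$ occurs, $\mathcal E_{\xi'}$ occurs, or the recovery of $\Phi$ fails. These events have average probabilities at most $e+\eta$, $e+\eta$ and $2e+8\eta$. Moving to the table that defines $e_v$ gives
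$$e_v\le4e+11\eta=4(e_{v'}+e_{v''})+19\eta,$$
which implies (4).

At the root, (4) gives $e_v\le4d^3\eta=0.4$. By rule 3, each root register always holds $H_\xi(f^*)$. So for some $\xi$, the subset sum $f=\mathrm{dec}_{v,\xi}(H_\xi(f^*))$ satisfies $f(\xi')=f^*(\xi')$ for at least $0.6Q>d$ seeds $\xi'$. Both polynomials have degree less than $d$. Hence $f=f^*$. ∎

### B.3 Proof of Theorem 5

*Satisfiable instances.* Fix a legal assignment to all registers. Call a context *active* if each of its letters agrees with this assignment. Put $W=3\cdot2^I$.

In each active context, give the value $W$ to every variable that agrees with the assignment, including the mass. Set all other context variables to zero. Put $t_i=3\cdot2^i-2$ and $t'_i=t_i+1$, so that $t_0=1$.

Every row now has value at least one, except the rows of the active contexts of depth $m$. By (2), there are $k^m\le D^2$ such rows.

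There are at most $(m+1)D^2$ active contexts, each with at most $2k^9\le2D$ nonzero variables. Including the scale variables, $w$ has at most $D^4$ nonzero entries. Each is at most $6D^{m+12}$, so $\|w\|_1\le D^{m+17}$. By (3) and $m\ge19/\delta$, all the bounds of the Yes case hold. The same inequalities bound the number of nonzero entries in a row by $N^\delta$.

*Unsatisfiable instances.* Fix any real $w$. We show that it violates at least $\ell^m$ rows. This is immediate if it violates a scale row. Otherwise, $t_0>0$ and $w_o>2^It_0\ge D^{m+12}t_0$.

Call a context *clean* if none of its rows is violated. Call a context $c$ of depth $j$ *live* if $w_c\ge D^{-j}w_o$. A live context satisfies $\theta:=t_0/w_c\le D^{-12}$. In particular, a live context of depth $m$ is not clean.

Let $c$ be clean and live, with depth less than $m$. Put $p_U=w_c(U,\cdot)/w_c$. The entries of $p_U$ sum to within $\theta$ of one. Setting its negative and illegal entries to zero changes it by at most $q^9\theta$ in $\ell_1$. After normalizing, we get a distribution $\mu_U$ on legal assignments with
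$$\|\mu_U-p_U\|_1\le3q^9\theta\le3D^{-3}.$$

For $U'\subseteq U$, the marginal of $p_U$ is within $q^9\theta$ of $p_{U'}$ in $\ell_1$. So the marginal of $\mu_U$ is within $7D^{-3}\le\eta$ of $\mu_{U'}$, and the family is consistent.

By Lemma 9, some register $r$ has more than $\ell$ heavy values. For each such value $a$,
$$w_{c\cdot(r,a)}/w_c\ge2/D-3D^{-3}-\theta\ge1/D.$$
Thus $c$ has at least $\ell$ live children. Fix $\ell$ of them.

Start a walk at the empty context, which is live. While the current context is clean, move to a uniformly chosen one of its $\ell$ fixed children. The walk stops at an unclean context by depth $m$. It visits any given context of depth $j$ with probability at most $\ell^{-j}$. If there are $u_j$ unclean contexts of depth $j$, it follows that $\sum_ju_j\ell^{-j}\ge1$.

By (2) and (3), the number of violated rows is at least
$$\sum_ju_jD^{m-j}\ge\sum_ju_j\ell^{m-j}\ge\ell^m\ge D^{m-8}\ge ND^{-19}\ge N^{1-\delta}.\qquad∎$$

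### B.4 Proof of Theorem 3

Suppose the algorithm exists. Choose $\delta<\gamma/(5C+8)$, take an instance of Theorem 5, and form the distribution $\mathcal D$ of Section 3.2. Say that a model *passes* an example if the correct labeling scores strictly higher than each of the $R$ labelings that flip the bit throughout one block.

Run the algorithm on examples from $\mathcal D$, with the parameters $M$ and $B$ given below. Reject if it does not return a model within its time bound. Otherwise, test the model on $N$ fresh examples, and accept if it passes at least a fraction $0.005$ of them. This takes time polynomial in $N$.

*The Yes case.* Let $w$ be the promised vector. Let $\mathcal D'$ be $\mathcal D$ conditioned on every chosen row satisfying $\langle\alpha,w\rangle\ge1$. The two distributions are within total variation distance $RN^{\delta-1}=O(N^{3\delta-1})$.

Put $K=2T\|w\|_1+1$, and build a model with three kinds of features.

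1. A penalty $-K$ for each label whose first component differs from the input symbol.
2. A penalty $-K$ for each two adjacent labels with different bits, unless the second has first component $\#$.
3. For each variable $a$ with $w_a\ne0$ and each sign $\sigma$, the pattern that spells $[\,\text{name}(a)\,\sigma\,]$ with all bits $+1$. Its weight on $g_1$ is $\sigma w_a$.

Features of the third kind contribute at most $T\|w\|_1$ in absolute value. So a labeling with any penalty loses to the correct labeling by at least one.

A labeling with no penalty copies the input and has a constant bit $c_j$ on each block $j$. If block $j$ has row $\alpha_j$ and sign $b_j$, its score is
$$\sum_{j:\,c_j=+1}b_j\langle\alpha_j,w\rangle.$$
Under $\mathcal D'$, the choice $c=b$ wins by at least one. Hence $\mathcal D'$ is $(M,B)$-separable, with $M=O(N^\delta)$ and $B=O(N^{1+5\delta})$ depending only on $N$ and $\delta$.

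The algorithm draws $O(N^{1-\gamma+(5C+5)\delta})$ examples. Its whole samples under $\mathcal D$ and $\mathcal D'$ are therefore within total variation distance $O(N^{(5C+8)\delta-\gamma})=o(1)$. With probability $2/3-o(1)$, its output passes an example from $\mathcal D$ with probability at least $0.01-o(1)$. We accept with probability at least $2/3-o(1)$.

*The No case.* Fix any model whose total pattern length is polynomial in $N$. Call a pad *exposed* if it is a contiguous subword of the sequence of first components of some pattern. Only polynomially many strings are exposed. So, with probability $1-o(1)$, a fresh example has no exposed pad.

Consider a slot with variable $a$ and pads $u,u'$. Let $\phi(\sigma,c)$ be the total score of the pattern occurrences inside this slot, when its sign symbol is $\sigma$ and its labels copy the input with bit $c$. Define
$$\omega(a,u,u')=\phi(+,+)-\phi(+,-)-\phi(-,+)+\phi(-,-).$$
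Call a block with row $\alpha$ *weak* if $\sum_a\alpha_a\,\omega(a,u_a,u'_a)\le0$. This does not depend on the sign of the block.

Each variable has at most one slot in a block. We may therefore generate a block by first drawing pads for all variables, and then drawing the row. The pads determine a real vector $(\omega(a,u_a,u_a'))_a$, which violates at least a fraction $N^{-\delta}$ of the rows. So the blocks are independently weak, each with probability at least $N^{-\delta}$. Since $R\ge N^{2\delta}$, with probability $1-o(1)$ at least $N^\delta/4$ of the odd-numbered blocks are weak.

Fix rows and pads with this property and with no exposed pad. For a sign vector $b\in\{\pm1\}^R$, let $\Delta_j(b)$ be the score of the correct labeling minus the score after flipping the bit of block $j$. Let $b^{(j)}$ be $b$ with its $j$th sign reversed. We claim that
$$\Delta_j(b)+\Delta_j(b^{(j)})=\sum_a\alpha_{j,a}\,\omega(a,u_a,u'_a).\tag{5}$$

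The left side combines four scores, one for each choice of the input sign and the label bit of block $j$. An occurrence that covers no sign symbol of this block is unaffected by the input sign, so its contributions cancel. An occurrence that covers a sign symbol lies inside that slot, since otherwise it would contain a whole pad. Summing over the slots gives (5).

By (5), for a weak block $j$ and fixed other signs, at most one value of $b_j$ gives $\Delta_j(b)>0$. Moreover, no occurrence contains a whole block, so $\Delta_j$ depends only on $b_{j-1},b_j,b_{j+1}$. After fixing the even-numbered signs, the events $\Delta_j>0$ for odd $j$ are independent. The model thus passes with conditional probability at most $2^{-N^\delta/4}$.

Overall, the model passes with probability $o(1)$, and we accept with probability $o(1)$. This places the NP-hard problem of Theorem 5 in BPP. ∎

### B.5 Proofs of Corollaries 4 and 6

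An algorithm as in Corollary 4(a) draws only $\mathrm{poly}(M,T,\log B)$ examples, contrary to Theorem 3.

For Corollary 4(b), run the assumed algorithm on $N$ random examples. By Lemma 7, its output lies in a class of VC dimension $\mathrm{poly}(M,T)\,N^{1-\gamma}\log N$. If $N$ is a sufficiently large polynomial in $MT$, zero training error implies error at most $1/2$ with probability at least $0.9$. This again contradicts Theorem 3.

For Corollary 6, take an instance of Theorem 5. Use examples $(b\alpha,b)$ with a uniform row $\alpha$ and a uniform sign $b$. Put $r=\lceil N^\delta\rceil$ and $\epsilon=N^{-\delta}/5$. The dimension is at most $N^{1+\delta}$, so the learner draws $N^{O(\delta)}$ examples.

In the Yes case, for small $\delta$, its sample is within distance $o(1)$ of a noise-free sample. With probability $2/3-o(1)$, its output then has error at most $\epsilon+N^{\delta-1}$.

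In the No case, a halfspace that is correct on both $\alpha$ and $-\alpha$ has $\langle\alpha,w\rangle>0$, whatever its threshold. Every halfspace therefore has error at least $N^{-\delta}/2$. Computing the error of the output distinguishes the two cases. ∎
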